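# Bias Feedback in Q-learning: Exact Stability and Policy Quality under Random Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that control the estimation bias of Q-learning are justified by a one-step calculation in which approximation errors are independent and have a fixed size. A real approximator is reused at every step, and its errors grow with the values it must fit, so the bias acts on itself. We solve this feedback loop for linear estimators with independent Gaussian features, uniformly sampled data, and any large MDP with diffuse transitions. We 1) prove that the independent-error model holds simultaneously for all targets that learning can produce, with errors proportional to the size of the target; 2) establish a sharp transition between boundedness and divergence at $\gamma(\rho+\kappa|b|)=1$, where $b$ is the one-step bias of the target and $\rho,\kappa$ describe the approximator; 3) deduce that zero bias is the only choice that is stable for every discount factor and approximation quality; and 4) show that zero bias is nevertheless the wrong goal at long horizons. In mixing MDPs, an unbiased target can yield a policy no better than random. A bias whose sign opposes the rewards yields a near-optimal policy, with an ensemble size independent of the horizon.

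## 1 Introduction

Q-learning bootstraps from the largest of several estimated action values, which tends to be too large. Thrun and Schwartz (1993) identified this effect as a danger of function approximation. They modeled approximation errors as independent uniform variables, computed the resulting bias $c$, and predicted failure for $\gamma>1/(1+c)$. Later experiments connected overestimation to unrealistically large value estimates in deep Q-learning (van Hasselt et al., 2018).

Many remedies use several estimators. Double Q-learning separates action selection from evaluation (van Hasselt, 2010). Ensemble Q-learning averages the estimators (Anschel et al., 2017), and TD3 takes the smaller of two (Fujimoto et al., 2018). Maxmin Q-learning takes the smallest of $N$ (Lan et al., 2020). Lan et al. computed its bias in the Thrun–Schwartz model, suggested choosing $N$ to make the bias vanish, and proved tabular convergence for a family they called Generalized Q-learning. They also observed that the useful direction of bias depends on the environment. REDQ (Chen et al., 2021) and AdaEQ (Wang et al., 2021) refine this form of bias control.

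These bias calculations assume the errors rather than deriving them. Ren et al. (2021) study the fixed points produced by repeated noisy updates, but also prescribe the noise. With an actual approximator, today's target depends on yesterday's errors, and the size of today's errors depends on that target. A one-step calculation cannot say whether this loop is stable or what policy it produces.

The theory of linear function approximation has addressed different questions. It provides individual divergent examples (Baird, 1995), on-policy convergence (Tsitsiklis and Van Roy, 1997), and boundedness under nearly greedy behavior (Meyn, 2023; Liu et al., 2025). Recent work examines the limits of such guarantees (Mehta and Meyn, 2026) and treats linear Q-learning as a switching system (Lee and Lim, 2026). Exact asymptotics with random features are known for regression (Hastie et al., 2022) and for policy evaluation by LSTD (Brellmann et al., 2024). We know of no earlier exact analysis of this kind for Q-learning with bias control.

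In this paper, we derive the errors from features that are drawn once and then kept fixed. We find the exact point at which bias causes divergence, and we bound the true return of the learned policy. The results hold over an infinite run, for both fitted and online updates. They confirm that reducing bias stabilizes learning. They also show that the most stable bias and the most useful bias are different.

## 2 Problem Setting

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $M$ actions, $n=M|\mathcal S|$ state-action pairs, $|r|\le1$ and $\gamma\in(0,1)$. Write $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$. For a function on states or on pairs, $\|\cdot\|$ is the root mean square of its entries and $\operatorname{sp}(\cdot)$ is its maximum minus its minimum.

We consider an arbitrary sequence of MDPs with $n\to\infty$. The number of actions, the target rule, $\gamma$, and the constants in our assumptions stay fixed.

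**Assumption 1 (Diffuse transitions).** $P(s'|s,a)\le C/|\mathcal S|$ for all $s,a,s'$.

This is the one-step concentrability condition of Munos and Szepesvári (2008) for the uniform distribution.

**Targets.** The learner keeps $N$ estimates $Q=(Q^1,\dots,Q^N)$, called heads. An *aggregator* is a coordinatewise nondecreasing function $g:\mathbb R^N\to\mathbb R$ with $g(cq+c'\mathbf 1)=cg(q)+c'$ for $c\ge0$ and $c'\in\mathbb R$. Such a function is nonexpansive in the maximum norm. The bootstrap value is
$$G(Q)(s)=\max_a g\big(Q^1(s,a),\dots,Q^N(s,a)\big).$$
These are instances of Generalized Q-learning. Taking $N=1$ gives Q-learning, the mean gives Ensemble Q-learning, and the minimum gives Maxmin Q-learning.

For independent standard normal variables $\zeta_a^i$, define
$$\xi_a=g(\zeta_a^1,\dots,\zeta_a^N),\qquad b=\mathbb E\max_a\xi_a,\qquad b_1=\mathbb E\,\xi_1\le b.$$
Thus $b$ is the bias per unit of noise when all actions tie, and $b_1$ is the bias when one action clearly dominates. For the minimum, $b$ is the Gaussian counterpart of the quantity in Theorem 1 of Lan et al. (2020).

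**Approximators.** Head $i$ fits a vector of targets $z\in\mathbb R^n$ by $A_iz$, where $A_i$ is a random matrix drawn once. Let $\mathcal U$ be the span of $r$ and the columns of $P$. We need a property of the fit to a single target chosen in advance.

**Assumption 2 (Fit to a fixed target).** Each $A_i$ has operator norm at most one. There are constants $\rho\in[0,1]$ and $\kappa>0$ with the following property. For every deterministic sequence $z\in\mathcal U$ with $\|z\|=1$, there are independent standard Gaussian vectors $\zeta^1,\dots,\zeta^N\in\mathbb R^n$, possibly on an enlarged probability space, such that
$$\|A_iz-\rho z-\kappa\zeta^i\|\to0\quad\text{in probability, for each }i.$$

**Proposition 1.** *Assumption 2 holds for independent heads of either of the following kinds.*

*(R) Random features. The matrix $A_i$ is symmetric, has spectrum in $[0,1]$, and has a law invariant under orthogonal conjugation. The mean and standard deviation of its eigenvalues converge in probability to $\rho$ and $\kappa>0$.*

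*(P) Perturbed features. The space $\mathcal U$ lies in the column span of an $n\times d$ matrix $\Psi$ with $\Psi^\top\Psi/n=I$ and $d=o(n)$. The matrix $A_i$ is the least-squares projection onto the columns of*
$$\Phi_i=\sqrt\rho\,\Psi+\sqrt{1-\rho}\,\Xi_i,$$
*where $0<\rho<1$ and $\Xi_i$ has independent standard normal entries. Here $\kappa=\sqrt{\rho(1-\rho)}$.*

Family (R) includes ridge regression on Gaussian features. It also includes least squares on $d\sim\rho n$ Gaussian features, for which again $\kappa=\sqrt{\rho(1-\rho)}$. Family (P) describes a linear MDP (Jin et al., 2020) in which each head has its own imperfect copy of the ideal representation. It allows far fewer parameters than a table.

**Algorithms.** The expected target at time $t$ is $y_t=r+\gamma PG(Q_t)$.

- The *fitted* algorithm sets $Q^i_{t+1}=A_iy_t$ for every $i$. It idealizes DQN with a long target period. Put $\eta_t=1$.
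- The *online* algorithm has $Q^i=\Phi_i\theta^i$. At each step it draws a uniform pair $(s,a)$, a successor $s'\sim P(\cdot|s,a)$ and an independent uniform head $i$, and updates
$$\theta^i\leftarrow\theta^i+\alpha_t\,\phi^i(s,a)\big[r(s,a)+\gamma G(Q)(s')-Q^i(s,a)\big].$$
Here $\phi^i(s,a)$ is the corresponding row of $\Phi_i$. The step-sizes $\alpha_t\in(0,1]$ are deterministic, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Put $\eta_t=\alpha_t/N$.

For the online algorithm, $A_i$ is the projection onto the columns of $\Phi_i$, and we require $\Phi_i^\top\Phi_i/n\to I$ in operator norm, in probability. This holds for (P), and for least squares in (R) after orthonormalizing the features.

*With high probability* means on an event for the features whose probability tends to one, and almost surely over the online samples.

## 3 Understanding How Approximation Error Feeds Back

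Suppose first that all rewards equal one and all transitions are uniform. Every target is then a constant $Y_t$. Starting from zero, and while $Y_t\ge0$, the fitted algorithm satisfies
$$Y_{t+1}=1+\gamma\Lambda Y_t,\qquad \Lambda=\frac1{|\mathcal S|}\sum_sG(A_1\mathbf 1,\dots,A_N\mathbf 1)(s)\longrightarrow\rho+\kappa b.$$
The bias changes the multiplier of the recursion. For accurate least-squares heads, projection loses $1-\rho\approx\kappa^2$, while the bias contributes $\kappa b$. A small error therefore shrinks values at second order and biases them at first order.

In a general MDP, the target changes direction and depends on the features, so Assumption 2 cannot be applied to it. Nor can that assumption hold uniformly over all vectors: a vector in the range of a projection is fitted without error.

However, every target has passed through $P$. With $L=\sqrt{MN}$, every target is a multiple of an element of
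$$\mathcal K=\{cr+PV:\ |c|\le1,\ \|V\|\le L\}.$$
Under Assumption 1, the covering numbers of $\mathcal K$ are bounded independently of $n$. This limits how far learning can adapt to the errors. Define
$$v(z)(s)=\mathbb E\max_a\big[\rho z(s,a)+\kappa\|z\|\xi_a\big],\qquad \mathcal Tz=r+\gamma Pv(z).$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\sup_{z\in\mathcal K}\big\|PG(A_1z,\dots,A_Nz)-Pv(z)\big\|_\infty\to0\quad\text{in probability.}$$

The proof is in Appendix A. Both terms are positively homogeneous in $z$, so the approximation holds at every scale with a small relative error. The independent-error model is thus valid throughout learning, provided its noise level is taken to be $\kappa\|z\|$.

## 4 Stability Analysis of Generalized Q-learning

Suppose the rewards all have one sign and satisfy $r_0\le|r|\le1$ for some $r_0>0$. We call them *aligned* with the bias if $br\ge0$ and *opposed* to it if $br<0$. Define
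$$\Gamma=\gamma(\rho+\kappa|b|).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and fix $\varepsilon>0$. With high probability, the following hold for both algorithms and every initialization.*

*(i) If $\Gamma<1$, then for arbitrary rewards in $[-1,1]$ the heads are bounded and*
$$\limsup_t\|y_t\|_\infty\le\frac1{1-\Gamma}+\varepsilon.$$
*For aligned rewards, also $\liminf_t\min_{s,a}|y_t(s,a)|\ge r_0/(1-\Gamma)-\varepsilon$.*

*(ii) If $\Gamma>1$ and the rewards are aligned, every entry of $y_t$ tends to $\operatorname{sign}(b)\,\infty$, and $\max_i\|Q_t^i\|\to\infty$. For $\varepsilon<\Gamma-1$, the growth is at least a positive multiple of $\prod_{u<t}(1+(\Gamma-1-\varepsilon)\eta_u)$.*

*(iii) If $\gamma(\rho+\kappa\max\{|b|,|b_1|\})<1$, then $\mathcal T$ has a unique fixed point $z^*$, and $\limsup_t\|y_t-z^*\|_\infty\le\varepsilon$.*

The proof is in Appendix B. The threshold is the same for every transition kernel satisfying Assumption 1, and $\Gamma$ acts as an effective discount factor. For Q-learning and Ensemble Q-learning we have $b_1=0$, so part (iii) covers the whole range $\Gamma<1$. We note four consequences.

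**Only zero bias is always stable.** For least-squares heads,
$$\max_{0\le\rho\le1}\Big(\rho+|b|\sqrt{\rho(1-\rho)}\Big)=\frac{1+\sqrt{1+b^2}}2.$$
Hence $\Gamma<1$ for all $\gamma<1$ and all $\rho$ exactly when $b=0$. This justifies the calibration proposed by Lan et al. as a way to obtain stability. With too few heads, Maxmin Q-learning can diverge upward on positive rewards. With too many, it can diverge downward on negative rewards.

**Small errors suffice.** For Q-learning with four actions, $b\approx1.03$. Take $\gamma=0.99$ and perturb ideal features by two percent, so that $\sqrt{1-\rho}=0.02$. Then $\Gamma\approx1.01$. The algorithm diverges on every sufficiently large linear MDP in our setting with $r\ge r_0$.

**Regularization can cause divergence.** Take $d/n\to\psi>1$ Gaussian features and $A_i=H_i(H_i+\mu I)^{-1}$, where $H_i=\Phi_i\Phi_i^\top/d$. At $\mu=0$ the fit is exact. Under the limiting Marchenko–Pastur law of $H_i$, the first two inverse moments are $\psi/(\psi-1)$ and its cube. Expanding in $\mu$ gives
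$$\rho+\kappa|b|=1+\frac{\mu\psi}{\psi-1}\Big(\frac{|b|}{\sqrt{\psi-1}}-1\Big)+O(\mu^2).$$
If $b^2>\psi-1$, a small ridge penalty therefore causes divergence on aligned rewards for $\gamma$ near one.

**An intercept does not always prevent divergence.** In family (R), fit the mean of the targets exactly and apply $A_i$ to the residual. Let half the states be terminal, with target zero. Let the others have reward one and move uniformly among themselves. The calculation of Section 3 then gives $\Lambda\to(1+\rho+\kappa b)/2$. The fitted algorithm still diverges from zero when $\gamma(1+\rho+\kappa b)>2$.

## 5 When Estimation Bias Helps and Hurts the Policy

Bounded values need not give good decisions. Let $\pi_t(s)$ maximize $g(Q_t^1(s,a),\dots,Q_t^N(s,a))$ over $a$, with ties broken arbitrarily. We compare its true action values $Q^{\pi_t}$ with the optimal values $Q^*$ and with the values $Q^{\rm unif}$ of uniformly random play. Multiplying by $1-\gamma$ expresses these differences as reward per step.

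**Assumption 3 (Mixing).** Any two rows of $P$ are within total variation distance $1-1/\tau$, for some $\tau\ge1$.

**Theorem 3.** *Let Assumptions 1–3 hold and fix $\varepsilon>0$. With high probability, the following hold for both algorithms.*

*(i) If the rewards are aligned, which includes the case $b=0$, then from every initialization*
$$\limsup_t\,(1-\gamma)\max_{s,a}\big(Q^{\pi_t}-Q^{\rm unif}\big)\le\frac{\tau^2\sqrt{MN}\,(1-\Gamma)^+}{4\kappa r_0}+\varepsilon.$$

*(ii) If the rewards are opposed, $\kappa|b|\le\min\{\rho,\,r_0/(2\tau)\}$ and $Q_0=0$, then the heads are bounded and*
$$\limsup_t\,(1-\gamma)\max_{s,a}\big(Q^*-Q^{\pi_t}\big)\le\frac{2\tau(b-b_1)}{|b|}+\tau^2(1-\rho)+\varepsilon.$$

*For the online algorithm, part (ii) holds with sampling probability at least $1-\varepsilon$, provided $\sum\alpha_t^2$ is small enough in terms of $n$.*

The proof is in Appendix C. Neither the conditions nor the bound in part (ii) involve $\gamma$.

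The mechanism is as follows. In a mixing MDP, differences between action values are at most about $\tau$, but their common level can be of order $1/(1-\gamma)$. Approximation noise is proportional to that level, and it can hide the differences. An opposed bias lowers the magnitude of the level until the bias offsets the reward. The noise then stays below $2/(\gamma|b|)$.

Bias control thus performs an implicit form of reward centering (Naik et al., 2024). This gives a reason for the environment dependence of bias that is separate from the effect on exploration described by Lan et al.

To make the loss small, we want $b-b_1$ to be small relative to $|b|$. Maxmin Q-learning achieves this as $N$ grows. A more economical choice is the average of pairwise minima, a deterministic relative of the REDQ target:
$$g_{\rm pair}(q)=\binom N2^{-1}\sum_{i<j}\min(q_i,q_j).$$

**Corollary 1.** *Fix $M\ge2$, $\tau$, $r_0$ and $\varepsilon\in(0,1)$. Consider positive rewards and least-squares heads from either family, in the setting of Theorem 3 with $Q_0=0$. There are $N=O(\tau^2\varepsilon^{-2}\log M)$ and $\rho_0<1$ such that, for every $\rho\in[\rho_0,1)$ and all $\gamma$ sufficiently close to one:*

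1. *Q-learning and $N$-head Ensemble Q-learning diverge. Their policies eventually gain at most $\varepsilon$ per step over random play.*
2. *Any $N$-head aggregator with $b=0$ stays bounded, but its policy also eventually gains at most $\varepsilon$ per step over random play.*
3. *The aggregator $g_{\rm pair}$ stays bounded, and its policy eventually loses at most $\varepsilon$ per step against the optimal policy.*

*The same conclusions hold with Maxmin Q-learning in item 3, for a larger $N$ depending only on $M,\tau,\varepsilon$ and a corresponding $\rho_0$.*

## 6 Conclusion

With the approximators studied here, estimation bias determines both the stability of Q-learning and the quality of its policy. Its magnitude sets an exact divergence threshold. Its sign, relative to the rewards, determines whether approximation noise is amplified or suppressed. Zero bias is the safest choice when that sign is unknown, but it can be much worse than a deliberately opposed bias.

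The results are asymptotic in the number of states and use uniform sampling. They do not cover deterministic transitions, features that change during training, or the discontinuous target of Double Q-learning. Extending Theorem 1 to data collected by the learner's own policy remains open.

## Appendix A: The Proof of Theorem 1

We use two standard facts (Vershynin, 2018). First, a Euclidean $c$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with variance proxy $c^2$. Second, the singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, are $\sqrt n+O_P(\sqrt d)$.

### A.1 Proof of Proposition 1

Treat each head independently and drop its index.

For (R), let $x=z/\sqrt n$, a Euclidean unit vector. Write $Ax=ax+cu$, where $c\ge0$ and $u\perp x$ is a unit vector. Invariance under orthogonal maps fixing $x$ lets us take $u$ uniform on the unit sphere of $x^\perp$ and independent of $(a,c)$.

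Given the spectrum, $a=x^\top Ax$ and $a^2+c^2=x^\top A^2x$ are quadratic forms in a uniform unit vector. Their means are $\operatorname{tr}A/n$ and $\operatorname{tr}A^2/n$, and their variances are $O(1/n)$. Hence $(a,c)\to(\rho,\kappa)$ in probability.

Independently draw a standard normal $\chi_0$ and a chi variable $\chi_1$ with $n-1$ degrees of freedom. Then $\zeta=\chi_0x+\chi_1u$ is standard Gaussian, and
$$\|Az-\rho z-\kappa\zeta\|^2=\Big(a-\rho-\frac{\kappa\chi_0}{\sqrt n}\Big)^2+\Big(c-\frac{\kappa\chi_1}{\sqrt n}\Big)^2\to0.$$

For (P), the matrix $\Psi^\top\Xi/\sqrt n$ is a $d\times d$ standard Gaussian matrix. Thus $\Psi^\top\Xi/n$ and $\Xi^\top\Xi/n-I$ have operator norm $O_P(\sqrt{d/n})$, and $\Phi^\top\Phi/n\to I$.

Write $z=\Psi w$, where $w$ is a Euclidean unit vector. The least-squares coefficients are $\sqrt\rho\,w+o_P(1)$ in Euclidean norm. Consequently
$$Az=\rho z+\sqrt{\rho(1-\rho)}\,\Xi w+o_P(1)$$
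in $\|\cdot\|$, and $\Xi w$ is standard Gaussian. ∎

### A.2 A uniform law

A *test family* consists of deterministic functions $f_s(q,u,\sigma)$ of $q\in\mathbb R^{M\times N}$, $u\in\mathbb R^M$ and $\sigma\ge0$. We require them to be jointly positively homogeneous, and Lipschitz in the maximum norm uniformly in $s$ and $n$. Set
$$F(Q,z)(s)=f_s\big(Q(s,\cdot),z(s,\cdot),\kappa\|z\|\big),$$
$$\bar F(z)(s)=\mathbb E\,f_s\big((\rho z(s,a)+\kappa\|z\|\zeta_a^i)_{a,i},\ z(s,\cdot),\ \kappa\|z\|\big).$$

**Lemma 1.** *For every test family,*
$$\sup_{z\in\mathcal K}\big\|PF\big((A_iz)_i,z\big)-P\bar F(z)\big\|_\infty\to0\quad\text{in probability.}$$

**Proof.** Assumption 1 gives $\sum_{s'}P(s'|s,a)^2\le C/|\mathcal S|$. By Cauchy–Schwarz,
$$\|PV\|_\infty\le\sqrt C\,\|V\|.\tag{1}$$
It follows that
$$\|PF(Q,z)-PF(Q',z')\|_\infty\le O(1)\Big(\max_i\|Q^i-Q'^i\|+\|z-z'\|\Big),\tag{2}$$
with a constant independent of $n$. Likewise, $P\bar F$ is uniformly Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\infty$.

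*A fixed target.* Take a deterministic sequence $z\in\mathcal U$ with $\|z\|$ bounded. By Assumption 2 and (2), replacing $A_iz$ by $\rho z+\kappa\|z\|\zeta^i$ changes $PF$ by $o_P(1)$ in maximum norm.

After this replacement, each entry of $PF$ has the corresponding entry of $P\bar F(z)$ as its mean. As a function of the Gaussian array, it has Euclidean Lipschitz constant $O(\sqrt{C/|\mathcal S|})$. Gaussian concentration and a union bound over the $n$ entries prove the claim for this $z$.

*All targets.* As an operator between the spaces with norms $\|\cdot\|$, the squared singular values of $P$ sum to
$$\frac{|\mathcal S|}n\sum_{s,a,s'}P(s'|s,a)^2\le C.$$
Its $(k+1)$st singular value is therefore at most $\sqrt{C/k}$. Every point of $\mathcal K$ lies within $L\sqrt{C/k}$ of the span of $r$ and the first $k$ left singular vectors with nonzero singular value. This span is contained in $\mathcal U$.

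By (1), all points of $\mathcal K$ have maximum norm at most $B:=1+L\sqrt C$. Hence, for any $\delta>0$, the set $\mathcal K$ has a deterministic $\delta$-net in $\mathcal U$ whose cardinality and norms are bounded independently of $n$.

The fixed-target result holds simultaneously on this net. By (2) and $\|A_i\|\le1$, passing from the net to $\mathcal K$ costs $O(\delta)$. Let $\delta\to0$. ∎

Theorem 1 is the case $f_s(q,u,\sigma)=\max_ag(q_a)$.

## Appendix B: The Proof of Theorem 2

### B.1 A common form for both algorithms

Fix $\lambda\in(0,1]$, to be chosen below. Starting from $z_0=0$ and $R_0=1$, define
$$Z_t=1+\max_i\|Q_t^i\|,\qquad z_{t+1}=(1-\eta_t)z_t+\eta_ty_t,$$
$$R_{t+1}=(1-\lambda\eta_t)R_t+\eta_tZ_t,\qquad e_t^i=Q_t^i-A_iz_t.$$
Thus $z_t$ averages past targets, and $R_t\ge1$ records their scale.

Since $\|G(Q)\|\le L\max_i\|Q^i\|$, we have $y_t\in Z_t\mathcal K$. The set $\mathcal K$ is convex and contains zero, so induction gives $z_t\in R_t\mathcal K$.

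### B.2 Key lemmas and their proofs

**Lemma 2.** *Fix $\delta>0$. With high probability, from every initialization,*
$$\max_i\|e_t^i\|\le\delta R_t\quad\text{for all large }t.$$
*If $Q_0=0$, this holds for all $t\ge0$ in the fitted algorithm. It holds for all $t\ge0$ in the online algorithm with sampling probability tending to one as $\sum\alpha_t^2\to0$.*

**Proof.** In the fitted algorithm, $e_t=0$ for $t\ge1$ and $e_0=Q_0$.

For the online algorithm we use the perturbed-state device of stochastic approximation (Kushner and Yin, 2003). Put $H_i=\Phi_i\Phi_i^\top/n$ and $\omega=\max_i\|H_i-A_i\|_{\rm op}$. Then $\omega\to0$ in probability. Condition on features with $\omega\le1/2$, and let $C_n\ge1$ denote constants that may depend on $n$.

Dropping the head index, the update is
$$Q_{t+1}=Q_t+\eta_t\big[H(y_t-Q_t)+Z_tw_t\big],$$
where $w_t$ is a martingale difference with $\|w_t\|\le C_n$. Also $|Z_{t+1}-Z_t|\le C_n\eta_tZ_t$. Since $AQ_t=Q_t$,
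$$e_{t+1}=(1-\eta_t)e_t+\eta_t(H-A)(y_t-Q_t)+\eta_tZ_tw_t.$$

The tails $D_t=\sum_{u\ge t}\eta_uw_u$ exist and tend to zero almost surely. Let $m_t$ be the largest value of $\|D_u\|$ over $u\ge t$ and all heads. Doob's inequality gives $\mathbb E\,m_0^2\le C_n\sum\eta_t^2$.

For $\tilde e_t=e_t+Z_tD_t$, we obtain
$$\tilde e_{t+1}=(1-\eta_t)\tilde e_t+\eta_t(H-A)(y_t-Q_t)+\eta_tZ_tD_t+(Z_{t+1}-Z_t)D_{t+1}.$$
Therefore
$$\|\tilde e_{t+1}\|\le(1-\eta_t)\|\tilde e_t\|+\eta_tZ_t\big[(B+1)\omega+C_nm_t\big].$$

Fix a small $\delta'>0$. When $\omega$ is small, the bracket is at most $\delta'$ for all large $t$. From then on,
$$\|\tilde e_{t+1}\|-\delta'R_{t+1}\le(1-\eta_t)\big(\|\tilde e_t\|-\delta'R_t\big).$$
As $\sum\eta_t=\infty$ and $R_t\ge1$, eventually $\|e_t\|\le2\delta'R_t+\delta'Z_t$. Finally,
$$Z_t\le(1+B)R_t+\max_i\|e_t^i\|,$$
so a sufficiently small $\delta'$ proves the first claim.

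If $Q_0=0$ and the bracket is at most $\delta'$ at time zero, then $\|\tilde e_0\|\le\delta'R_0$. The same inequalities then hold for all $t$. The bound on $\mathbb E\,m_0^2$ completes the proof. ∎

Apply Lemma 1 to $z_t/R_t$, and combine it with (2) and Lemma 2 at a smaller tolerance. For any fixed $\delta>0$ and any finite collection of test families, at the times specified in Lemma 2,
$$\|PF(Q_t,z_t)-P\bar F(z_t)\|_\infty\le\delta R_t,\qquad Z_t\le1+\|z_t\|+\delta R_t.\tag{3}$$
In particular, $\|y_t-\mathcal Tz_t\|_\infty\le\delta R_t$.

With $\sigma=\kappa\|z\|$, the definition of $v$ gives
$$\rho\min z+\sigma b\le v(z)(s)\le\rho\max z+\sigma b,\tag{4}$$
$$\sigma b_1\le v(z)(s)-\rho\max_az(s,a)\le\sigma b.\tag{5}$$
Write $\ell_t=\min z_t$ and $\Delta X_t=X_{t+1}-X_t$. From (3) and (4),
$$\begin{aligned}\min y_t&\ge\min r+\gamma\rho\ell_t+\gamma\kappa b\|z_t\|-\delta R_t,\\ \max y_t&\le\max r+\gamma\rho\max z_t+\gamma\kappa b\|z_t\|+\delta R_t,\end{aligned}\tag{6}$$
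$$\Delta R_t\le\eta_t\big[1+\|z_t\|-(\lambda-\delta)R_t\big].\tag{7}$$

These inequalities are preserved when $(z,y,r,b)$ is replaced by $(-z,-y,-r,-b)$. When the rewards have one sign, we may therefore take them positive in any argument that uses only these bounds. Below, $O(\delta)$ has a constant independent of $\delta$, $n$ and $t$.

**Lemma 3.** *Suppose $2\lambda\le c\le1$, $\delta'>0$, and $\Delta X_t\le\eta_t(a-cX_t+\delta'R_t)$ for all large $t$. Then $X_t\le(a+3\delta'R_t)/c$ for all large $t$.*

**Proof.** Let $Y_t=X_t-(a+2\delta'R_t)/c$. Since $\Delta R_t\ge-\lambda\eta_tR_t$, we have $\Delta Y_t\le-c\eta_tY_t$. Thus $\limsup Y_t\le0$, and $R_t\ge1$ gives the claim. ∎

From now on, take $\lambda=1/(2\tau)$, with $\tau=1$ if Assumption 3 is not imposed. When $\Gamma<1$, reduce $\lambda$ if necessary so that $\lambda\le(1-\Gamma)/2$.

**Lemma 4.** *Suppose $r\ge r_0$, $b\ge0$ and $\Gamma\ge1$. Let*
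$$0<K\le\min\{\gamma\kappa b,\ r_0/2,\ \lambda/2\},\qquad\delta\le K\lambda/4.$$
*Then $W_t=\ell_t-KR_t$ eventually satisfies*
$$\Delta W_t\ge\eta_t\big[r_0/2+(\Gamma-1-K)W_t^+\big].$$
*In particular, $\liminf W_t\ge r_0/(2K)$.*

**Proof.** Concavity of the minimum gives $\Delta\ell_t\ge\eta_t(\min y_t-\ell_t)$. By (6) and (7),
$$\frac{\Delta W_t}{\eta_t}\ge r_0-K-(1-\gamma\rho)\ell_t+(\gamma\kappa b-K)\|z_t\|+(K\lambda-2\delta)R_t.$$
Since $\|z_t\|\ge\ell_t^+$, the two middle terms sum to at least $(\Gamma-1-K)\ell_t^+$. The last term is at least $K^2R_t$. Now use $W_t^+\le\ell_t^+\le W_t^++KR_t$ to get the stated inequality.

It forces $W_t$ to become nonnegative. Afterwards $W_{t+1}\ge(1-K\eta_t)W_t+\eta_tr_0/2$, which proves the last claim. ∎

### B.3 Proof of Theorem 2

**(i)** By (6),
$$\Delta\|z_t\|_\infty\le\eta_t\big[1-(1-\Gamma)\|z_t\|_\infty+\delta R_t\big].$$
Lemma 3 gives $\|z_t\|_\infty\le(1+3\delta R_t)/(1-\Gamma)$ eventually. Substitute this into (7). For small $\delta$,
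$$\Delta R_t\le\eta_t\Big[1+\frac1{1-\Gamma}-\frac\lambda2R_t\Big].$$
Thus $\limsup R_t$ is bounded by a constant independent of $\delta$. The heads are bounded by (3), and (6) gives $\limsup\|y_t\|_\infty\le1/(1-\Gamma)+O(\delta)$.

For positive aligned rewards, $\|z_t\|\ge\ell_t$ yields
$$\min y_t\ge r_0+\Gamma\ell_t-\delta R_t.\tag{8}$$
Hence $\Delta\ell_t\ge\eta_t[r_0-(1-\Gamma)\ell_t-O(\delta)]$ eventually. Both $\liminf\ell_t$ and $\liminf\min y_t$ are therefore at least $r_0/(1-\Gamma)-O(\delta)$. Choose $\delta$ small.

**(ii)** Take positive rewards and $\varepsilon<\Gamma-1$. Apply Lemma 4 with, in addition, $K\le\varepsilon$ and $\delta\le K(\Gamma-1)$. Eventually $W_t>0$ and
$$W_{t+1}\ge\big(1+(\Gamma-1-\varepsilon)\eta_t\big)W_t.$$
At these times $R_t\le\ell_t/K$, so (8) gives $\min y_t\ge\ell_t\ge W_t\to\infty$. Since $\|y_t\|_\infty\le BZ_t$, we also have $\max_i\|Q_t^i\|\to\infty$.

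**(iii)** For $u\in\mathbb R^M$, the function $\sigma\mapsto\mathbb E\max_a(\rho u_a+\sigma\xi_a)$ is convex on $[0,\infty)$. By the bounds in (5), all its slopes lie in $[b_1,b]$. Therefore $\mathcal T$ is a contraction in maximum norm, with modulus at most
$$\Gamma'=\gamma(\rho+\kappa\max\{|b|,|b_1|\}).$$
Since $\Gamma\le\Gamma'<1$, part (i) bounds $R_t$. For $X_t=\|z_t-z^*\|_\infty$, we eventually have $\Delta X_t\le\eta_t[-(1-\Gamma')X_t+O(\delta)]$. Thus $\limsup X_t=O(\delta)$, and $\|y_t-z^*\|_\infty\le\Gamma'X_t+\delta R_t$ finishes the proof. ∎

## Appendix C: The Proofs of Theorem 3 and Corollary 1

Assumption 3 gives $\operatorname{sp}(PV)\le(1-1/\tau)\operatorname{sp}(V)$. The rewards have one sign, so $\operatorname{sp}(r)\le1$ and $\operatorname{sp}(Q^{\rm unif})\le\tau$.

Put $p_t=\operatorname{sp}(z_t)$ and $\sigma_t=\kappa\|z_t\|$. By (3) and (4),
$$\operatorname{sp}(y_t)\le1+(1-1/\tau)p_t+2\delta R_t.\tag{9}$$
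Lemma 3 then gives $p_t\le\tau+6\tau\delta R_t$ eventually. We bound $p_t$, $\sigma_t$ and $R_t$ for positive rewards. The symmetry after (7) gives the same bounds for negative rewards, and the arguments about policies do not depend on the sign.

We use the performance-difference bounds (Kakade and Langford, 2002). Define the advantage $a^{\rm u}=Q^{\rm unif}-V^{\rm unif}$ and the gap $a^{\rm o}=V^*-Q^*$. Subtracting Bellman equations shows that, for a deterministic policy $\pi$,
$$\begin{aligned}(1-\gamma)\max(Q^\pi-Q^{\rm unif})&\le\gamma\max P\big[a^{\rm u}(\cdot,\pi(\cdot))\big],\\(1-\gamma)\max(Q^*-Q^\pi)&\le\gamma\max P\big[a^{\rm o}(\cdot,\pi(\cdot))\big].\end{aligned}\tag{10}$$

### C.1 Aligned rewards

Fix a small $h>0$ and use the test family
$$f_s(q,u,\sigma)=\max_a\big[g(q_a)+h\sigma a^{\rm u}(s,a)\big]-\max_ag(q_a).$$
Because $\pi_t$ is greedy,
$$h\sigma_t\,a^{\rm u}(s,\pi_t(s))\le F(Q_t,z_t)(s).$$
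For $\sigma_t>0$, let $\tilde a$ maximize $\xi_a+x_a$, where
$$x_a=\rho z_t(s,a)/\sigma_t+h\,a^{\rm u}(s,a).$$
Evaluating both maxima in $\bar F$ at $\tilde a$ gives $\bar F(z_t)(s)\le h\sigma_t\,\mathbb E\,a^{\rm u}(s,\tilde a)$. The expectation is over $\xi$ only.

We next show that $\tilde a$ is nearly uniform. Let $\bar\zeta_a$ be the mean of $\zeta_a^1,\dots,\zeta_a^N$. Then
$$\xi_a=\bar\zeta_a+g(\zeta_a-\bar\zeta_a\mathbf 1),$$
and $\bar\zeta_a\sim\mathcal N(0,1/N)$ is independent of the second term. When $x=0$, the maximizer is almost surely unique and is uniform by symmetry.

Subtract a constant from $x$ so that $|x_a|\le\operatorname{sp}(x)/2$. Pinsker's inequality, applied to the Gaussian vector $\bar\zeta$, shows that the law of $\tilde a$ is within total variation distance $L\operatorname{sp}(x)/4$ of uniform.

The function $a^{\rm u}(s,\cdot)$ has average zero and span at most $\tau$. Also $\operatorname{sp}(x)\le p_t/\sigma_t+h\tau$. Thus (3) gives
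$$\max P\big[a^{\rm u}(\cdot,\pi_t(\cdot))\big]\le\frac{\tau L}4\Big(\frac{p_t}{\sigma_t}+h\tau\Big)+\frac{\delta R_t}{h\sigma_t}.\tag{11}$$

If $\Gamma<1$, the proof of Theorem 2(i) shows that eventually
$$R_t=O(1),\qquad p_t\le\tau+O(\delta),\qquad\sigma_t\ge\frac{\kappa r_0}{1-\Gamma}-O(\delta).$$
If $\Gamma\ge1$, Lemma 4 shows that eventually $\ell_t\ge KR_t$ and $\ell_t\ge r_0/(4K)$. Since $\sigma_t\ge\kappa\ell_t$,
$$\frac{p_t}{\sigma_t}\le\frac{4\tau K}{\kappa r_0}+\frac{6\tau\delta}{\kappa K},\qquad\frac{R_t}{\sigma_t}\le\frac1{\kappa K}.$$
In either case, choose $h$ and $K$ small and then choose $\delta$ small. Equations (10) and (11) prove part (i). ∎

### C.2 Opposed rewards

Since $Q_0=0$, Lemma 2 lets us use (3) for all $t\ge0$, with the probability stated in the theorem. Set
$$\beta=\gamma\kappa|b|,\qquad Y=\frac2{1-\gamma\rho+\beta},\qquad\bar R=\frac{2(1+Y)}\lambda.$$
The hypotheses give $\beta\le\gamma\rho$ and $\beta\tau\le r_0/2$. Take $\delta\le\lambda/2$ with $\delta\bar R\le r_0/4$.

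**The noise stays small.** We claim that for all $t$,
$$0\le z_t\le Y,\qquad p_t\le\tau(1+2\delta\bar R),\qquad R_t\le\bar R.\tag{12}$$
This holds at time zero. Suppose it holds at time $t$. Then $\beta p_t+\delta R_t\le r_0$ and $\ell_t\le\|z_t\|\le\ell_t+p_t$. By (6),
$$\min y_t\ge r_0+(\gamma\rho-\beta)\ell_t-\beta p_t-\delta R_t\ge0,$$
$$\max y_t\le1+(\gamma\rho-\beta)\max z_t+\beta p_t+\delta R_t\le2+(\gamma\rho-\beta)Y=Y.$$
Equation (9) gives $\operatorname{sp}(y_t)\le\tau(1+2\delta\bar R)$. As $z_{t+1}$ is a convex combination of $z_t$ and $y_t$, the first two bounds in (12) persist. The third follows from (7).

Consequently, the heads are bounded and
$$\sigma_t\le\kappa Y\le\frac2{\gamma|b|}.$$

**Value differences are accurate.** Put
$$E=\frac{2(b-b_1)}{\gamma|b|}+(1-\rho)\tau,\qquad d_t=\operatorname{sp}(z_t-Q^*).$$
Decompose
$$v(z_t)-V^*=\Big[v(z_t)-\rho\max_az_t\Big]+\Big[\max_az_t-V^*\Big]-(1-\rho)\max_az_t.$$
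By (5), the three terms have spans at most $\sigma_t(b-b_1)$, $d_t$ and $(1-\rho)p_t$. Hence
$$\operatorname{sp}(y_t-Q^*)\le(1-1/\tau)(d_t+E)+O(\delta).$$
The recursion for $z_t$ now gives
$$\limsup_td_t\le(\tau-1)E+O(\delta).\tag{13}$$

**The greedy policy is accurate.** Fix an optimal action $a_s$ at each state and use the test family
$$f_s(q,u,\sigma)=\max_a\big[g(q_a)-\rho u_a\big]-\big[g(q_{a_s})-\rho u_{a_s}\big].$$
Here $\bar F(z_t)(s)=\sigma_t(b-b_1)$. Greediness of $\pi_t$ gives
$$\rho\big[z_t(s,a_s)-z_t(s,\pi_t(s))\big]\le F(Q_t,z_t)(s).$$
Therefore
$$a^{\rm o}(s,\pi_t(s))\le d_t+(1-\rho)p_t+F(Q_t,z_t)(s).$$
Apply $P$ and use (3), (12) and (13) to obtain
$$\limsup_t\max P\big[a^{\rm o}(\cdot,\pi_t(\cdot))\big]\le\tau E+O(\delta).$$
Equation (10) proves part (ii). ∎

### C.3 Proof of Corollary 1

If $g$ is Euclidean $c$-Lipschitz, Gaussian concentration gives $b-b_1\le c\sqrt{2\log M}$.

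For $g_{\rm pair}$, we have $b_1=-1/\sqrt\pi$. Its partial derivatives, where they exist, are nonnegative, sum to one, and are at most $2/N$. It is therefore $\sqrt{2/N}$-Lipschitz. For $N\ge16\pi\log M$,
$$b\le-\frac1{2\sqrt\pi},\qquad\frac{b-b_1}{|b|}\le4\sqrt{\frac{\pi\log M}N}.$$
Thus $N=O(\tau^2\varepsilon^{-2}\log M)$ makes the first term in Theorem 3(ii) at most $\varepsilon/3$.

For the minimum, $b-b_1\le\sqrt{2\log M}$ while $b_1\to-\infty$ as $N\to\infty$. A sufficiently large $N$ gives the same bound.

Fix the chosen $N$. As $\rho\to1$, we have $\kappa=\sqrt{\rho(1-\rho)}\to0$. The conditions of Theorem 3(ii) then hold, and its second term is at most $\varepsilon/3$. Applying that theorem with tolerance $\varepsilon/4$ proves item 3.

Q-learning and Ensemble Q-learning have $b>0$. For $\rho$ near one, $\rho+b\sqrt{\rho(1-\rho)}>1$, so $\Gamma>1$ for $\gamma$ near one. Item 1 follows from Theorems 2(ii) and 3(i).

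Finally, $b=0$ gives $\Gamma=\gamma\rho<1$ and
$$\frac{1-\Gamma}\kappa\longrightarrow\sqrt{\frac{1-\rho}\rho}\quad\text{as }\gamma\to1.$$
This limit is arbitrarily small for $\rho$ near one. Theorems 2(i) and 3(i) give item 2. ∎
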